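\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\def\T{{\hbox{\scriptsize{\rm T}}}}
\def\E{{\mathbb E}\,}

\newtheorem{remark1}[theorem]{Remark}
\newenvironment{remark}{\begin{remark1} \rm}{\end{remark1}}

\title{A short proof of the accuracy of\\
randomized principal component analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The randomized algorithm of Rokhlin, Szlam, and Tygert for principal component
analysis approximates a matrix of any size by one of prescribed rank,
with a spectral-norm error that is provably near the minimum.
We give a short, self-contained proof of their theorem.
It treats the algorithm as originally formulated,
covers all the original parameter values, and yields a smaller error bound
with a smaller probability of failure.
The deterministic half of the proof follows a single vector
through the algorithm. The probabilistic half evaluates one expectation
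in two orders, and quotes no estimate from random matrix theory.
\end{abstract}

\begin{keywords}
PCA, SVD, low rank, power method, Gaussian matrix, moments
\end{keywords}

\begin{AMS}
65F15, 68W20, 60B20
\end{AMS}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{A SHORT PROOF FOR RANDOMIZED PCA}{A SHORT PROOF FOR RANDOMIZED PCA}

\section{Introduction}

The main computation in principal component analysis (PCA) is the approximation
of a real $m \times n$ matrix $A$, say with $m \le n$,
by a matrix of small rank $k$.
If $\sigma_1 \ge \dots \ge \sigma_m$ are the singular values of $A$,
then the least attainable error in the spectral norm is $\sigma_{k+1}$.
Truncating the singular value decomposition (SVD) attains this error,
but is expensive for large matrices.

Rokhlin, Szlam, and Tygert~\cite{rst} instead draw a Gaussian
$l \times m$ matrix $G$ with $l > k$, form $R = G \, (A \, A^\T)^i \, A$,
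and project the rows of $A$ onto the span of the $k$ leading right singular
vectors of $R$. Their main result, Theorem~4.1 of~\cite{rst},
bounds the error by
\begin{equation}
\label{original}
16 \, \gamma \, \beta \, l \,
\left( \frac{m-k}{l} \right)^{1/(4i+2)} \sigma_{k+1},
\end{equation}
where the parameters $\beta > 0$ and $\gamma > 1$ determine the probability
of success, given in~(\ref{Pi}) below.
Their proof distinguishes two cases, selects an auxiliary rank depending
on the spectrum of $A$, divides the SVD into three blocks,
and constructs a matrix that approximately recovers $A$ from $R$.
It also needs a bound from~\cite{mrt} on the singular values of $R$,
and tail estimates from~\cite{chen-dongarra} and~\cite{goldstine}
that rest on the joint density of the eigenvalues of a Wishart matrix.

Simpler analyses of closely related algorithms have appeared since.
The standard one, due to Halko, Martinsson, and Tropp~\cite{hmt},
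removes the power $i$ by an inequality of Jensen's type,
bounds the error in terms of two blocks of the rotated matrix $G$,
and estimates the blocks via~\cite{chen-dongarra}
and Gaussian comparison and concentration inequalities.
For refinements and shorter presentations, see~\cite{ekn},
\cite{tropp-webber}, \cite{witten-candes}, and Section~4.3 of~\cite{woodruff}.
These analyses project onto the {\it whole} row space of $R$,
and reduce the rank to $k$ afterwards if at all
(Section~3.2 of~\cite{tropp-webber} describes the difference).
Their bounds do not by themselves control the projection in~\cite{rst},
which is onto a smaller space.
The leading singular vectors of a random sketch are analyzed in~\cite{cemmp},
for sketches large enough to have small distortion,
and in~\cite{zhang-tang}, under a signal-plus-noise model.
The bound~(\ref{original}), however, holds for every $A$, even with $l = k+1$.

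This paper proves~(\ref{original}), with $4$ in place of $16 \, \gamma$,
in two steps.
The first is to split $R$ into a term of rank at most $k$ and a remainder.
The norm of the remainder also bounds the action of $R$ on every direction
that the algorithm discards, and the triangle inequality then bounds the error.
This requires no cases, no auxiliary rank, and no formula or perturbation bound
for the computed projector.
The second step is to bound the two resulting random norms
by applying each matrix to an independent Gaussian vector.
A single use of Markov's inequality finishes the proof.

Several of the ingredients are borrowed.
Lemma~\ref{power} is the vector form of the power inequality of~\cite{hmt},
and the two blocks of $G$ are the ones used there.
Testing a spectral norm with a random vector goes back
to Dixon~\cite{dixon}. Sankar, Spielman, and Teng~\cite{sst} applied the idea
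to inverses of Gaussian matrices, and B\"urgisser and Cucker~\cite{bc}
to pseudoinverses; the distance computation in Lemma~\ref{blocks}
is as in those papers.
Working with moments rather than tails, as is customary for averages of norms
(see~\cite{lms}), lets us omit their estimates for spherical caps
and the ensuing optimization, and treat both blocks by the same lemma.
The Gaussian bounds obtained are known, with better constants.
The contribution here is Lemma~\ref{deterministic}
and the short complete proof built around it.

All matrices below are real.
We write $\|\cdot\|$ for the Euclidean norm of a vector
and the spectral norm of a matrix,
and $H^\dagger = (H^\T H)^{-1} H^\T$ when $H$ has linearly independent columns.
A vector or matrix is {\it Gaussian} if its entries are independent
standard normal variables; multiplication by a fixed orthogonal matrix
preserves this property.
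We write $\chi_r$ for the length of a Gaussian vector in ${\mathbb R}^r$.
For a nonnegative random variable $X$ we set $[X]_p = (\E X^p)^{1/p}$,
which is nondecreasing in $p$.

Section~\ref{prelims} recalls two elementary facts.
Section~\ref{apparatus} carries out the two steps just described.
Section~\ref{algorithm} states the algorithm and deduces the theorem.

\section{Preliminaries}
\label{prelims}

This section records a standard inequality for powers of a matrix
(Subsection~\ref{powers}) and standard bounds on the moments of $\chi_r$
(Subsection~\ref{lengths}).

\subsection{Powers of general matrices}
\label{powers}

The next lemma accounts for the exponent in~(\ref{original}).

\begin{lemma}
\label{power}
Suppose that $i$ is a nonnegative integer, $A$ is an $m \times n$ matrix,
and $x \in {\mathbb R}^n$ is a unit vector.

Then,
\begin{equation}
\label{jensen}
\| A \, x \|^{2i+1} \le \| (A \, A^\T)^i \, A \, x \|.
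\end{equation}
\end{lemma}

\begin{proof}
Let $c_j$ be the coordinates of $x$ in an orthonormal basis of eigenvectors
of $A^\T A$, with eigenvalues $\lambda_j \ge 0$.
Squared, (\ref{jensen}) reads
$(\sum_j c_j^2 \, \lambda_j)^{2i+1} \le \sum_j c_j^2 \, \lambda_j^{2i+1}$.
This is Jensen's inequality, since $\sum_j c_j^2 = 1$.
\end{proof}

\subsection{Lengths of Gaussian vectors}
\label{lengths}

The next lemma contains the only Gaussian integrals that we need.

\begin{lemma}
\label{chi}
Suppose that $p$ and $r$ are positive integers.

Then,
\begin{equation}
[\chi_r]_p \le \sqrt{r+p}
\qquad \hbox{and} \qquad
\left[ \frac{1}{\chi_{p+1}} \right]_p = \frac{1}{[\chi_1]_p}
\le \frac{2}{\sqrt{p+1}}.
\end{equation}
\end{lemma}

\begin{proof}
Integration in polar coordinates gives
$\E \chi_r^s = 2^{s/2} \, \Gamma(\frac{r+s}{2}) / \Gamma(\frac{r}{2})$
for $s > -r$.
In particular, $\E \chi_r^{2p} = r (r+2) \cdots (r+2p-2) \le (r+p)^p$
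by the inequality of arithmetic and geometric means,
so that $[\chi_r]_p \le [\chi_r]_{2p} \le \sqrt{r+p}$.
The same formula, Stirling's bound
$\Gamma(z) \ge \sqrt{2\pi} \, z^{z-1/2} \, e^{-z}$ for $z > 0$,
and the inequalities $2 < e < \sqrt{8}$ give
\[
\frac{1}{\E \chi_{p+1}^{-p}} = \E \chi_1^p
= \frac{2^{p/2} \, \Gamma(\frac{p+1}{2})}{\sqrt{\pi}}
\ge \sqrt{\frac{2}{e}} \left( \frac{p+1}{e} \right)^{p/2}
\ge \left( \frac{p+1}{4} \right)^{p/2},
\]
which is the second assertion.
\end{proof}

\section{Mathematical apparatus}
\label{apparatus}

This section bounds the error in terms of a product of two norms,
and then bounds a moment of that product.

The first lemma involves no randomness.

\begin{lemma}
\label{deterministic}
Suppose that $i \ge 0$ and $0 < k < l \le m \le n$ are integers,
$A$ is an $m \times n$ matrix with singular values
$\sigma_1 \ge \dots \ge \sigma_m$,
and $(\, U_1 \mid U_2 \,)$ is an orthogonal matrix of corresponding
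left singular vectors, where $U_1$ has $k$ columns.
Suppose further that $G$ is an $l \times m$ matrix
such that $G_1 = G \, U_1$ has rank $k$, and set $G_2 = G \, U_2$
and $R = G \, (A \, A^\T)^i \, A$.
Suppose finally that $Q$ has orthonormal columns and
$\| Q \, S - R^\T \| \le \rho_{k+1}$ for some matrix $S$,
where $\rho_1 \ge \dots \ge \rho_l$ are the singular values of $R$.

Then,
\begin{equation}
\label{structural}
\| A - A \, Q \, Q^\T \|
\le \left( 1 + 2 \, \| G_1^\dagger \| \, \| G_2 \| \right)^{1/(2i+1)}
\sigma_{k+1}.
\end{equation}
\end{lemma}

\begin{proof}
Set $B = (A \, A^\T)^i \, A$ and
$\tau = \| U_2^\T B \| = (\sigma_{k+1})^{2i+1}$. In the sum
\begin{equation}
\label{split}
R = G_1 \, U_1^\T B + G_2 \, U_2^\T B,
\end{equation}
the first term has rank at most $k$, and the second has norm
at most $\| G_2 \| \, \tau$. Hence $\rho_{k+1} \le \| G_2 \| \, \tau$.

Let $x$ be a unit vector with $Q^\T x = 0$. Then
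$\| R \, x \| = \| (R - S^\T Q^\T) \, x \| \le \| G_2 \| \, \tau$.
By~(\ref{split}),
$U_1^\T B \, x = G_1^\dagger \, (R \, x - G_2 \, U_2^\T B \, x)$, and therefore
\[
\| B \, x \| \le \| U_1^\T B \, x \| + \| U_2^\T B \, x \|
\le 2 \, \| G_1^\dagger \| \, \| G_2 \| \, \tau + \tau.
\]
Lemma~\ref{power} now bounds $\| A \, x \|$ by the right-hand side
of~(\ref{structural}). The left-hand side is the maximum of $\| A \, x \|$
over all such $x$.
\end{proof}

The next lemma bounds the norm of a random matrix
in terms of its action on one vector,
provided that all directions are statistically alike.

\begin{lemma}
\label{probe}
Suppose that $p$ and $r$ are positive integers,
$M$ is a random matrix with $r$ columns,
and $Y$ is a random variable such that $\| M \, u \|$ is distributed as $Y$
for every fixed unit vector $u$.

Then,
\begin{equation}
\bigl[ \, \| M \| \, \bigr]_p \le 2 \, \sqrt{\frac{r+p}{p+1}} \; [Y]_p.
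\end{equation}
\end{lemma}

\begin{proof}
Let $g \in {\mathbb R}^r$ be Gaussian and independent of $M$.
For fixed $M$, with leading right singular vector $v$, we have
$\| M \, g \| \ge \| M \| \, |v^\T g|$,
and $|v^\T g|$ is distributed as $\chi_1$.
For fixed $g$, the length $\| M \, g \|$ is distributed as $\| g \| \, Y$.
Taking the expectation in these two orders gives
\[
\E \| M \|^p \cdot \E \chi_1^p \le \E \| M \, g \|^p
= \E \chi_r^p \cdot \E Y^p.
\]
Take $p^{\rm th}$ roots and apply Lemma~\ref{chi}.
\end{proof}

Two applications of Lemma~\ref{probe} control the product
in~(\ref{structural}).

\begin{lemma}
\label{blocks}
Suppose that $0 < k < l \le m-k$ are integers, $p = l-k$,
and $G_1$ and $G_2$ are independent Gaussian matrices
of sizes $l \times k$ and $l \times (m-k)$.

Then, $G_1$ has rank $k$ almost surely, and
\begin{equation}
\label{moment}
\bigl[ \, \| G_1^\dagger \| \, \| G_2 \| \, \bigr]_p
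\le \frac{16 \, \sqrt{l \, (m-k)}}{p+1}.
\end{equation}
\end{lemma}

\begin{proof}
For every unit vector $u$, the length $\| G_2 \, u \|$ is distributed
as $\chi_l$. Lemmas~\ref{probe} and~\ref{chi}, with exponent $l$, give
\begin{equation}
\label{tail_block}
\bigl[ \, \| G_2 \| \, \bigr]_p \le \bigl[ \, \| G_2 \| \, \bigr]_l
\le 2 \, \sqrt{\frac{m-k+l}{l+1}} \, \sqrt{2l} \le 4 \, \sqrt{m-k}.
\end{equation}

Almost surely no column of $G_1$ lies in the span of the others,
so we may set $M = (G_1^\dagger)^\T = G_1 \, (G_1^\T G_1)^{-1}$.
Let $h$ be the component of the first column of $G_1$ orthogonal
to the other $k-1$ columns. Given those columns, $h$ is a Gaussian vector
in a space of dimension $l-k+1 = p+1$.
With $e_1$ the first coordinate vector,
the equation $G_1^\T w = e_1$ has just one solution in the range of $G_1$,
and both $M \, e_1$ and $h / \| h \|^2$ are such solutions.
Thus $\| M \, e_1 \| = 1 / \| h \|$ is distributed as $1/\chi_{p+1}$.
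So is $\| M \, u \|$ for every unit vector $u$, because replacing $G_1$
with $G_1 \, O$, for orthogonal $O$, replaces $M$ with $M \, O$.
Lemmas~\ref{probe} and~\ref{chi} give
\begin{equation}
\label{head_block}
\bigl[ \, \| G_1^\dagger \| \, \bigr]_p
\le 2 \, \sqrt{\frac{k+p}{p+1}} \cdot \frac{2}{\sqrt{p+1}}
= \frac{4 \, \sqrt{l}}{p+1}.
\end{equation}
By independence, (\ref{moment}) is the product
of~(\ref{tail_block}) and~(\ref{head_block}).
\end{proof}

\section{The algorithm and its accuracy}
\label{algorithm}

This section recalls the algorithm of Subsection~4.1 of~\cite{rst}
and proves the bound~(\ref{original}).

The input is an $m \times n$ matrix $A$ with $m \le n$,
together with positive integers $i$, $k$, and $l$ such that $k < l \le m-k$.
The five steps are these:
\begin{enumerate}
\item[1.] Draw a Gaussian $l \times m$ matrix $G$,
and set $R = G \, (A \, A^\T)^i \, A$.
\item[2.] Find an $n \times k$ matrix $Q$ with orthonormal columns such that
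$\| Q \, S - R^\T \| \le \rho_{k+1}$ for some $k \times l$ matrix $S$,
where $\rho_1 \ge \dots \ge \rho_l$ are the singular values of $R$.
(The $k$ leading right singular vectors of $R$ will do.)
\item[3.] Set $T = A \, Q$.
\item[4.] Compute an SVD $T = U \, \Sigma \, W^\T$,
with $U$ of size $m \times k$, and $\Sigma$ and $W$ of size $k \times k$.
\item[5.] Set $V = Q \, W$.
\end{enumerate}

The theorem below contains Theorem~4.1 of~\cite{rst}.
That theorem asserts the larger bound~(\ref{original})
with the same probability $\Pi$, under two further hypotheses
($2 \, l^2 \gamma^2 \beta^2 \ge 1$ and $\Pi \ge 0$) that we do not need.

\begin{theorem}
\label{main}
Suppose that $U$, $\Sigma$, and $V$ are the output of Steps~1--5
for an $m \times n$ matrix $A$, where $i \ge 1$, $0 < k < l \le m-k$,
and $m \le n$.
Suppose further that $\gamma > 1$ and $(l-k+1) \, \beta \ge 1$, and set
\begin{multline}
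\label{Pi}
\Pi = 1 - \frac{1}{\sqrt{2 \pi \, (l-k+1)}}
          \left( \frac{e}{(l-k+1) \, \beta} \right)^{l-k+1} \\
    - \frac{1}{2 \, (\gamma^2-1) \sqrt{\pi \, (m-k) \, \gamma^2}}
      \left( \frac{2 \gamma^2}{e^{\gamma^2-1}} \right)^{m-k}
    - \frac{1}{2 \, (\gamma^2-1) \sqrt{\pi \, l \, \gamma^2}}
      \left( \frac{2 \gamma^2}{e^{\gamma^2-1}} \right)^l.
\end{multline}

Then, with probability at least $\Pi$,
\begin{equation}
\label{conclusion}
\| A - U \, \Sigma \, V^\T \|
\le 4 \, \beta \, l \, \left( \frac{m-k}{l} \right)^{1/(4i+2)} \sigma_{k+1}.
\end{equation}
\end{theorem}

\begin{proof}
Set $p = l-k$ and $d = p+1$.
Steps~3--5 give $U \, \Sigma \, V^\T = A \, Q \, Q^\T$.
Since $(\, U_1 \mid U_2 \,)$ in Lemma~\ref{deterministic} is orthogonal,
the matrices $G_1$ and $G_2$ there are independent and Gaussian.
For any $t \ge 1$, Markov's inequality shows that
$\| G_1^\dagger \| \, \| G_2 \|$ exceeds $t$ times the right-hand side
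of~(\ref{moment}) with probability at most $t^{-p}$.
By Lemma~\ref{deterministic}, therefore,
\begin{equation}
\label{general}
\| A - U \, \Sigma \, V^\T \|
\le \left( 1 + \frac{32 \, t \, \sqrt{l \, (m-k)}}{d} \right)^{1/(2i+1)}
\sigma_{k+1}
\end{equation}
with probability at least $1 - t^{-p}$.

Take $t = (\beta d)^2$.
Since $\beta l \ge \beta d \ge 1$, $m-k \ge l$, and $2i+1 \ge 3$,
\[
1 + \frac{32 \, t \, \sqrt{l \, (m-k)}}{d}
\le 33 \, (\beta l)^2 \, \sqrt{\frac{m-k}{l}}
\le (4 \, \beta l)^{2i+1} \, \sqrt{\frac{m-k}{l}},
\]
so~(\ref{general}) implies~(\ref{conclusion}).
Since $2p \ge d$ and $e^d \ge e \, d \ge \sqrt{2 \pi d}$,
the probability of failure is at most
\[
t^{-p} \le (\beta d)^{-d}
\le \frac{1}{\sqrt{2 \pi d}} \left( \frac{e}{\beta d} \right)^d \le 1 - \Pi,
\]
as required.
\end{proof}

\begin{remark}
The proof shows that the two terms of~(\ref{Pi}) involving $\gamma$
may be deleted. The intermediate bound~(\ref{general}) is stronger still,
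and holds for $i = 0$ too. For $l = k+12$ and $t = 18$ it gives
\begin{equation}
\| A - U \, \Sigma \, V^\T \|
\le (45 \, l)^{1/(2i+1)} \left( \frac{m-k}{l} \right)^{1/(4i+2)} \sigma_{k+1},
\end{equation}
except with probability at most $18^{-12} < 10^{-15}$.
The corresponding bound in Remark~4.2 of~\cite{rst} has $100 \, l$
in place of $(45 \, l)^{1/(2i+1)}$.
\end{remark}

\begin{remark}
Lemma~\ref{deterministic} does not require $Q$ to have exactly $k$ columns,
and its hypothesis on $Q$ holds whenever the range of $Q$ contains
that of $R^\T$. Hence~(\ref{conclusion}) and~(\ref{general}) also hold
for the five-step ``blanczos'' algorithm of Subsection~4.4 of~\cite{rst}.
\end{remark}

\end{document}
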